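# On the Cost of Random Sampling: Optimal Bounds for Uniform Random Points on Parametric Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many operations does a random point of a polynomial curve cost, if its law must be within total variation distance $2^{-\ell}$ of normalized arc-length? For curves of degree $d$, Chalkis, Katsamaki and Tonelli-Cueto gave a bound that is, up to logarithms, cubic in $\ell$, in $d$ and in a condition number. We show that the optimal worst-case on-line cost in their model is $\Theta(\min\{d,\log(d\ell)\})$. The upper bound holds for every non-constant curve, involves no condition number and needs only polynomial preprocessing. The lower bound holds already for regular plane curves, whatever the preprocessing.

## 1 Introduction

Let $\gamma:I\to\mathbb R^n$ be a non-constant polynomial curve of degree at most $d$. After an affine change of parameter, $I=[0,1]$. Drawing a point of $\gamma$ uniformly by arc-length amounts to drawing a parameter $\mathfrak t\in I$ whose density is proportional to $\|\gamma'\|_2$. This paper determines, up to a constant factor, how the cost of drawing $\mathfrak t$ depends on the degree and on the error.

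### 1.1 Which cost do we care about?

A curve is usually sampled many times, for instance to build a point cloud. It is therefore natural to separate the *off-line* work, done once, from the *on-line* work, repeated for each sample. As in [6], we bound the on-line work of every run, not only its average, and we measure the error in total variation (TV) distance.

### 1.2 The Cost of Sampling: State of the art

Chalkis, Katsamaki and Tonelli-Cueto [6, Theorems 1.1 and 5.11] analyzed the inverse transform method of Olver and Townsend [14]. They obtained error $2^{-\ell}$ with
$$\mathcal O\big(\ell^3(1+\log d\,\mathtt C(\gamma))^3d^3\mathtt C(\gamma)^3\big)\tag{1.1}$$
on-line operations. Here $\mathtt C(\gamma)$ is a coefficient norm of $\gamma'$ divided by the minimum speed, so it is infinite for a curve with a cusp. We know of no later improvement of (1.1), and of no lower bound.

Two general methods are also relevant. Rejection sampling [7] is exact, but its running time is unbounded. With a good envelope, stopping it after $\mathcal O(\ell)$ rounds gives error $2^{-\ell}$ at cost $\mathcal O(d\ell)$. The acceptance-complement method of Kronmal and Peterson [11] has no loop, but it needs the normalizing constant and a good minorant of the density. Following work of Greaves on beta and gamma laws (see [10]), Devroye [8] recently used it to sample all log-concave densities with known mode in bounded time. The speed of a curve need not be log-concave. Moreover, both methods evaluate the density, which takes order $d$ operations by Horner's rule.

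### 1.3 Methods and Contributions

We work in the BSS model with square roots (see §2). All constants implicit in $\mathcal O$ and $\Omega$ are absolute.

**Theorem 1.1.** *Let $d\ge2$ and $\ell\ge1$ be integers.*

*(a) For every non-constant polynomial curve $\gamma:I\to\mathbb R^n$ of degree at most $d$, the algorithm* TableSampler *has error at most $2^{-\ell}$. It performs $\mathcal O(nd^2+d^2(d+\ell)^2\log d)$ off-line operations. Each sample takes at most four uniform draws and*
$$\mathcal O\big(\min\{d,\log(d\ell)\}\big)$$
*on-line operations.*

*(b) There is a plane curve of degree at most $d$, with nowhere vanishing speed, for which every sampler with error at most $2^{-\ell}$ has on-line cost*
$$\Omega\big(\min\{d,\log(d\ell)\}\big).$$
*This holds with arbitrary preprocessing and any number of uniform draws.*

Compared with (1.1), the condition number disappears, and the dependence on $d$ and $\ell$ drops from cubic to logarithmic. We also settle the exact case.

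**Corollary 1.2.** *If the length of $\gamma$ is supplied as a real constant, then $\mathfrak t$ can be sampled exactly with $\mathcal O(d)$ on-line operations in every run. For some plane curves of degree at most $d$, exact sampling needs $\Omega(d)$ operations, whatever constants are supplied.*

For (a), we write an approximation of the speed as a mixture of densities that each involve a single monomial. A sample then costs one binary search and one power. When $\ell>2^d$, we use the acceptance-complement method directly.

Part (b) is harder. The law produced by $T$ operations is a limit of sums of $2^{\mathcal O(T)}$ functions, each satisfying a differential equation with only $\mathcal O(T)$ parameters. If the speed has more branch points than that, each equation misses one of them. We show that this forces an error of at least $2^{-2^{\mathcal O(T)}}$.

### 1.4 Related Problems

Sampling on implicitly given manifolds is studied in [4]. Sampling a polynomial density as a mixture is classical [7, Ch. II], and subdivision near branch points is used in [5] to integrate algebraic functions.

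Our lower bound borrows three ideas. The first is the counting of sign patterns [16, 17], applied to programs as in [9]. The second is the construction of differential equations for integrals by a dimension count [13, 19], with a variant of Wegschaider's device [18] to make the equation non-trivial. Equations of this kind are used in [12] to compute volumes. The third is Ore's description of least common left multiples through Euclidean remainders [15].

### Notation

We write $v:=\|\gamma'\|_2$, $p:=v^2$, $L:=\int_Iv$ and $\varphi:=v/L$. Thus $p$ is a polynomial of degree less than $2d$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of functions are taken on $I$. For a polynomial or a differential operator, $\|\cdot\|$ is the Euclidean norm of its coefficients. The imaginary unit is $\mathrm i$, and $\log$ has base 2.

### Organization of the paper

The model is fixed in §2. We prove Theorem 1.1(a) in §3 and §4. The lower bound in terms of $d$ is in §5. In §6 we prove a non-approximability theorem for the speed, and in §7 we deduce Theorem 1.1(b) from it. We conclude in §8.

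## 2 What does a sampler cost?

### 2.1 Samplers

A *sampler* is a pair of BSS programs [2] with square roots. The off-line program receives $\gamma$ and $\ell$ and writes a table. The on-line program reads the table, draws independent uniform variables in $[0,1]$ and outputs a number $\tilde{\mathfrak t}$. Its *error* is
$$\operatorname{dist}_{\mathrm{TV}}(\tilde{\mathfrak t},\mathfrak t):=\sup_{B\text{ Borel}}|\mathbb P(\tilde{\mathfrak t}\in B)-\mathbb P(\mathfrak t\in B)|,\qquad\mathfrak t\sim\varphi.$$
For two densities, this is half their $L^1$ distance.

The *on-line cost* is the maximum, over all runs, of the number of arithmetic operations, square roots, comparisons, draws and table readings. There is no floor function, so the address of a table reading depends on the draws only through earlier comparisons.

*Remark 2.1.* As in [6], the output is the parameter. Computing the coordinates of $\gamma(\tilde{\mathfrak t})$ takes $\mathcal O(nd)$ further operations, which are counted neither in (1.1) nor in Theorem 1.1.

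### 2.2 And if preprocessing is free?

Once $\gamma$ and $\ell$ are fixed, the table is a list of constants. An on-line program of cost $T$ then unrolls into a *tree* of depth $\mathcal O(T)$. Each node of the tree does one of the following:

- it draws a uniform variable or loads a real constant;
- it applies $+,-,\times,/$ or $\sqrt{\ }$ to earlier values;
- it branches on the sign of an earlier value.

Each leaf outputs an earlier value, and undefined operations occur with probability zero. We prove our lower bounds for arbitrary trees.

## 3 Sampling without loops

The first proposition is the acceptance-complement identity of [11].

**Proposition 3.1.** *Let $g:I\to[0,1]$ be measurable. Let $\mathfrak s,\mathfrak u\in I$ be uniform and $\mathfrak y\sim\psi$, all independent. The variable equal to $\mathfrak s$ if $\mathfrak u\le g(\mathfrak s)$, and to $\mathfrak y$ otherwise, has density $g+(1-\int_Ig)\psi$.*

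*Proof.* It lies in a Borel set $B\subseteq I$ with probability $\int_Bg+(1-\int_Ig)\int_B\psi$. ∎

The second proposition lets us handle one monomial at a time, whatever its sign.

**Proposition 3.2.** *Let $b_1,\dots,b_\ell\in\mathbb R$ satisfy $\sum|b_j|\le1/6$. Put $g_0:=1$. For $j\ge1$, put $g_j(x):=x^j$ if $b_j\ge0$ and $g_j(x):=1-x^j$ otherwise. Then*
$$1+\sum_{j=1}^\ell b_jx^j=\sum_{j=0}^\ell w_j\Big(g_j(x)+1-\int_Ig_j\Big),$$
*where the weights $w_j:=|b_j|$ for $j\geq1$ and $w_0:=1+\sum_{j\ge1}\big(\frac{b_j}{j+1}-|b_j|\big)$ are non-negative.*

*Proof.* For $j\ge1$, the $j$th summand on the right is $|b_j|+b_j(x^j-\frac1{j+1})$. Also, $w_0\ge1-\frac32\cdot\frac16$. ∎

By Proposition 3.1 with $\psi=1$ and repeated squaring, the $j$th density of this mixture can be sampled exactly in $\mathcal O(\log(j+2))$ operations.

## 4 The sampler for curves

### 4.1 Bounds on the speed

**Lemma 4.1.** *We have $\|v\|_\infty\le22d^2L$, and $v$ is $44d^4L$-Lipschitz on $I$.*

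*Proof.* Markov's inequality on $I$ says that $\|r'\|_\infty\le2k^2\|r\|_\infty$ for polynomials of degree at most $k$. Thus $|p'|\le8d^2\|p\|_\infty$. It follows that $v\ge\|v\|_\infty/2$ on an interval of length $3/(32d^2)$, which gives the first claim. Applying Markov's inequality to $\langle\gamma',u\rangle$ for unit vectors $u$ gives $\|\gamma''(t)\|_2\le2d^2\|v\|_\infty$, and the second claim follows. ∎

### 4.2 Splitting the curve

**Definition 4.2.** Let $J=[a,a+h]$ and write $p(a+hx)=\sum_jp_jx^j$. The interval $J$ is *flat* if $p_0>0$ and $\sum_{j\ge1}4^j|p_j|\le p_0/2$.

**Lemma 4.3.** *Among the dyadic intervals of a given length $h$, the number that are not flat is at most $162d^2$, and it is also $\mathcal O(d\log d)$.*

*Proof.* Let $\zeta$ run over the complex roots of $p$, with multiplicity. Suppose that $p(a)\neq0$ and $\sum_\zeta h/|a-\zeta|\le1/10$. The factorization $p(a+hx)=p_0\prod_\zeta(1+hx/(a-\zeta))$ gives
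$$\sum_{j\ge1}4^j|p_j|\le p_0(\exp(0.4)-1)<p_0/2,$$
so $J$ is flat. The roots with $|a-\zeta|>40dh$ contribute at most $1/20$ to $\sum_\zeta h/|a-\zeta|$. Hence every non-flat interval satisfies
$$\sum_{|a-\zeta|\le40dh}\min\{1,h/|a-\zeta|\}>1/20.$$
As $a$ runs over $h\mathbb Z$, each root appears in at most $80d+1$ of these sums and contributes $\mathcal O(\log d)$ in total. Both bounds follow. ∎

On a flat interval, $p(a+hx)/p_0$ stays within $1/2$ of $1$ on the disc $|x|\le4$, and so does its principal square root. Cauchy's estimates give
$$v(a+hx)=v(a)\Big(1+\sum_{j\ge1}b_jx^j\Big),\qquad|b_j|\le\tfrac12\,4^{-j}.\tag{4.1}$$
In particular, $\sum|b_j|\le1/6$. The equation $2pv'=p'v$ gives, with $b_0=1$,
$$b_j=\frac1{2jp_0}\sum_{i=1}^{\min\{j,2d\}}(3i-2j)p_ib_{j-i}.\tag{4.2}$$

> **Algorithm 1: Subdivide**
>
> **Input:** $\gamma$, $\ell$. **Output:** an approximation $\tilde v$ of $v$.
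>
> 1. Compute $p$ and set $H:=\ell+15+4\lceil\log d\rceil$.
> 2. Starting from $I$, bisect every non-flat interval of length greater than $2^{-H}$.
> 3. On each resulting flat interval, set $\tilde v(a+hx):=v(a)(1+\sum_{j=1}^\ell b_jx^j)$.
> 4. On the other intervals, set $\tilde v:=0$.

**Proposition 4.4.** Subdivide *takes $\mathcal O(nd^2+d^2(d+\ell)^2\log d)$ operations, and $\|\tilde v-v\|_1\le2^{-\ell-2}L$.*

*Proof.* Computing $p$ takes $\mathcal O(nd^2)$ operations. By Lemma 4.3, we visit $\mathcal O(Hd\log d)$ intervals. Each needs $\mathcal O(d^2)$ operations for the $p_j$ and $\mathcal O(d\ell)$ for (4.2).

On a flat interval, (4.1) gives $v\ge\frac56v(a)$ and
$$|\tilde v-v|\le4^{-\ell}v(a)/6\le2^{-\ell-3}v.$$
By Lemmas 4.1 and 4.3, the integral of $v$ over the other intervals is at most $162d^2\cdot2^{-H}\cdot22d^2L\le2^{-\ell-3}L$. ∎

### 4.3 When the error is tiny

Let $\tilde L$ satisfy $|\tilde L-L|\le L/8$. Cut $I$ into $176d^4$ equal cells. On the cell with left endpoint $a$, define
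$$v_-:=\max\{0,\,v(a)-\tilde L/2\}.$$

**Proposition 4.5.** *Proposition 3.1 applies with $g=(v-v_-)/\tilde L$ and $\psi=v_-/\|v_-\|_1$. The resulting sampler has error at most $|1-L/\tilde L|$. Given $p$ and $\tilde L$, it takes $\mathcal O(d^5)$ off-line and $\mathcal O(d)$ on-line operations.*

*Proof.* By Lemma 4.1, $|v-v(a)|\le L/4\le\tilde L/2$ on each cell, so $0\le g\le1$. Since $\|v\|_\infty\ge L$, some cell has $v(a)\ge3L/4>\tilde L/2$, so $v_-\not\equiv0$. By Proposition 3.1, the output has density
$$(L/\tilde L)\,\varphi+(1-L/\tilde L)\,\psi,$$
which gives the error bound.

Off-line, we tabulate the values of $v_-$ and their cumulative sums. On-line, we evaluate $v(\mathfrak s)$ and perform two binary searches, one to locate $\mathfrak s$ and one to choose the cell of $\mathfrak y$. ∎

### 4.4 The sampler and its complexity

> **Algorithm 2: TableSampler**
>
> **Input:** $\gamma$, $\ell$. **Output:** an approximate sample of $\varphi$.
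>
> 1. *(Off-line.)* Run Subdivide and set $\tilde L:=\int_I\tilde v$.
> 2. If $\ell>2^d$, use the sampler of Proposition 4.5 instead of lines 3–6.
> 3. *(Off-line.)* For each flat interval $J=[a,a+h]$ produced in line 1 and each $0\le j\le\ell$, give $(J,j)$ the probability $hv(a)w_j/\tilde L$, with $w_j$ as in Proposition 3.2. Store the cumulative sums.
> 4. Draw $(J,j)$ with one uniform variable and a binary search.
> 5. Draw $\mathfrak s,\mathfrak u,\mathfrak y\in I$ uniformly.
> 6. Output $a+h\mathfrak s$ if $\mathfrak u\le g_j(\mathfrak s)$, and $a+h\mathfrak y$ otherwise.

*Proof of Theorem 1.1(a).* By Proposition 4.4, $|\tilde L-L|\le2^{-\ell-2}L\le L/8$.

If $\ell>2^d$, Proposition 4.5 gives error at most $2^{-\ell}$ and on-line cost $\mathcal O(d)$, and here $d\le\log(d\ell)$. The additional off-line cost is $\mathcal O(d^5)=\mathcal O(\ell)$.

If $\ell\le2^d$, the output has density $\tilde v/\tilde L$ by Propositions 3.1 and 3.2. The error is therefore
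$$\tfrac12\|\tilde v/\tilde L-v/L\|_1\le\|\tilde v-v\|_1/L\le2^{-\ell}.$$
Line 3 handles $\mathcal O(\ell Hd\log d)$ pairs, so lines 4–6 cost $\mathcal O(\log(d\ell))$. Here $\log(d\ell)\le2d$. Both cases use at most four draws. ∎

## 5 Why are $\log d$ operations needed?

We use the following bound here and in §7.

**Theorem 5.1** [16, 17]. *Any $N$ real polynomials of degree at most $\Delta$ in $k$ variables, with $N,\Delta,k\geq1$, take at most $(50\Delta N)^k$ sign vectors in $\{-,0,+\}^N$.* ∎

**Theorem 5.2.** *For every $d\ge2$, there is a plane curve of degree at most $d$, with nowhere vanishing speed, for which every tree with error at most $1/2$ has depth $\Omega(\log d)$.*

*Proof.* We may assume that $d$ is large. Let $q:=\lfloor(d/8)^{1/4}\rfloor$. Partition $I$ into $q$ blocks, each made of $q$ cells of length $q^{-2}$. A *selection* $S$ is a choice of one cell in each block.

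For each cell, consider the beta density whose mean is the centre of the cell and whose two parameters have sum $8q^4$. The parameters are positive integers, so this density is a polynomial of degree $8q^4-2$. Its variance is at most $1/(32q^4)$, so by Chebyshev's inequality it gives the cell mass at least $7/8$. Let $g_S$ be the average of these densities over the cells of $S$, and put
$$\gamma_S(t):=\Big(\eta t,\int_0^tg_S\Big).$$
For small $\eta>0$, the normalized speed of $\gamma_S$ gives each cell of $S$ mass at least $3/(4q)$.

Suppose that every $\gamma_S$ has a tree of depth at most $T$ and error at most $1/2$. Let $\pi_J$ be the probability that this tree outputs a point of the cell $J$. The error bound gives
$$\sum_{J\in S}\min\{\pi_J,3/(4q)\}\ge\tfrac34-\tfrac12=\tfrac14.$$
In $q$ independent runs, $J$ is hit with probability at least $1-\exp(-q\pi_J)\ge\frac12\min\{q\pi_J,1\}$. So these runs hit at least $q/8$ cells of $S$ on average. By averaging over $S$, we can fix the draws $u^{(1)},\dots,u^{(q)}\in[0,1]^T$ of the $q$ runs so that, for at least a fraction $1/16$ of all selections, at least $q/16$ cells of $S$ are hit.

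We now count the possible sets of hit cells for these fixed draws. Apart from the values of their constants, there are $2^{2^{\mathcal O(T)}}$ trees of depth at most $T$, each with at most $3^{T+1}$ constants. Fix one of them. The statement that a given run follows a given path and ends in a given cell is an existential formula in the constants of that path. It has $\mathcal O(T)$ variables and $\mathcal O(T)$ polynomials of degree at most 2. By cylindrical algebraic decomposition [1, Ch. 11], it is decided by the signs of $2^{2^{\mathcal O(T)}}$ polynomials of degree $2^{2^{\mathcal O(T)}}$ in those constants. There are at most $3^Tq^3$ such statements. By Theorem 5.1, only $q^{2^{\mathcal O(T)}}$ sets of hit cells occur in total.

A fixed set of at most $q$ cells contains $q/16$ or more cells of a uniformly random selection with probability at most $2^qq^{-q/16}$. Hence
$$q^{2^{\mathcal O(T)}}\,2^q\,q^{-q/16}\ge1/16.$$
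This forces $2^{\mathcal O(T)}\ge q/32$, and so $T=\Omega(\log d)$. ∎

## 6 The speed and linear differential equations

Throughout this section, $K\ge2$ is an integer. We fix distinct points $z_1,\dots,z_m\in\mathrm i+\mathbb Z$ with $1\le m\le K$ and $|z_j|\le2^K$, and we take
$$p:=\prod_{j=1}^m(t-z_j)(t-\bar z_j),\qquad v=\sqrt p.$$
An *operator* is a non-zero expression $A=\sum_ia_i(t)\partial^i$, where $a_i\in\mathbb C[t]$ and $\partial=\mathrm d/\mathrm dt$. Its *size* is the maximum of its order and the degrees of the $a_i$. A point $z$ is *safe* for $A$ if
$$|a_i(z)|\ge2^{-K}\|a_i\|\quad\text{for all }i.$$

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $f=f_1+\dots+f_N$ with $N\le K$. Suppose that each $f_k$ is smooth on $I$ and is annihilated by an operator $D_k$ of size at most $K$ for which at least one of $z_1,\dots,z_m$ is safe. Then*
$$\max_{1\le j\le K^C}\Big|\int_0^1t^j(1-t)\,(v-f)\,\mathrm dt\Big|\ge2^{-K^C}.$$

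The safe point may depend on $k$. The proof therefore eliminates the summands one at a time, each at its own safe point.

### 6.1 Norms and sizes

We call an operator or polynomial *small* if its size is $K^{\mathcal O(1)}$. We write $x\lesssim y$ for $x\le2^{K^{\mathcal O(1)}}y$, and $x\asymp y$ for $x\lesssim y\lesssim x$. In each statement, the exponents implicit in the conclusion depend only on those in the hypotheses.

For small polynomials $r,\tilde r$ and $|z|\lesssim1$, we use the standard estimates
$$\|r\tilde r\|\asymp\|r\|\|\tilde r\|,\qquad\|r(\cdot+z)\|\asymp\|r\|\asymp\|r\|_\infty\asymp\|r\|_{L^2[1/4,3/4]}.\tag{6.1}$$
The first follows from the multiplicativity of Mahler's measure, and the others from the binomial theorem and expansion in Legendre polynomials. Leibniz's rule gives $\|AB\|\lesssim\|A\|\|B\|$ for small operators. Also, $1\le p\lesssim1$ on $I$.

If all roots $\zeta$ of $r$ satisfy $|z-\zeta|\ge\delta$, where $0<\delta\le1$, then
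$$|r(z)|\ge\big(\delta/(2+|z|)\big)^{\deg r}\|r\|.\tag{6.2}$$
Indeed, for monic $r$ we have $\|r\|\le\prod(1+|\zeta|)$, and $1+|\zeta|\le(2+|z|)|z-\zeta|/\delta$.

The ring $\mathcal R:=\mathbb C(t)\langle\partial\rangle$ has right Euclidean division, so its left ideals are principal [15]. An operator is *primitive* if its coefficients are coprime. We write $\operatorname{lclm}(A_1,\dots,A_N)$ for a primitive generator of $\bigcap\mathcal RA_i$, and $X(A,B)$ for a primitive generator of $\{X\in\mathcal R:XA\in\mathcal RB\}$. Then
$$X(A,B)\,A=q\cdot\operatorname{lclm}(A,B)\quad\text{for some non-zero }q\in\mathbb C[t].\tag{6.3}$$
The *remainder sequence* $A_0,A_1,\dots,A_g$ of two operators $A_0,A_1$ is defined by taking for $A_{i+1}$ the primitive part of the remainder of $A_{i-1}$ on right division by $A_i$. It stops when $A_{g-1}\in\mathcal RA_g$.

**Lemma 6.2.** *(i) The lclm of at most $K$ small operators is small.*

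*(ii) If $A$ and $B$ are small, so are $X(A,B)$ and the polynomial $q$ in (6.3).*

*(iii) The remainder sequence of two small operators has $K^{\mathcal O(1)}$ terms, and they are small with a common exponent.*

*Proof.* (i) By [3, Theorem 1], the lclm of $N$ operators of size at most $k$ has order at most $Nk$ and degree at most $Nk(Nk-k+1)$.

(ii) For small $E$ and $A$, pseudo-division gives $cE=SA+R$, where $c$ is a power of the leading coefficient of $A$ and $\operatorname{ord}R<\operatorname{ord}A$. There are at most $\operatorname{ord}E+1$ steps, each raising degrees by at most the size of $A$. So $c$, $S$ and $R$ are small or zero. For $E=\operatorname{lclm}(A,B)$ we have $R=0$, and $S$ is a polynomial multiple of $X(A,B)$. Hence $X(A,B)$ is small, and so is $q$ by (6.3).

(iii) Let $n_i:=\operatorname{ord}A_i$, so that $n_1>\dots>n_g$, and put $A_{g+1}:=0$. The extended Euclidean algorithm gives $A_i=U_iA_0+V_iA_1$. By induction, $\operatorname{ord}U_i=n_1-n_{i-1}$ for $2\le i\le g+1$, and any two consecutive pairs $(U_i,V_i)$ form a basis of the left module $\mathcal R^2$.

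Fix $2\le i\le g$. Consider the pairs $(U,V)\in\mathcal R^2$ with
$$\operatorname{ord}U\le n_1-n_{i-1},\qquad\operatorname{ord}(UA_0+VA_1)<n_{i-1}.$$
Write such a pair as $\alpha(U_i,V_i)+\beta(U_{i+1},V_{i+1})$. If $\beta\ne0$, the first condition forces $\operatorname{ord}\alpha=\operatorname{ord}\beta+n_{i-1}-n_i$. Then $\alpha A_i+\beta A_{i+1}$ has order at least $n_{i-1}$, contradicting the second. Hence $\beta=0$ and $\alpha\in\mathbb C(t)$.

The two conditions imply $\operatorname{ord}V\le n_0$. They thus form a linear system over $\mathbb C(t)$ with $K^{\mathcal O(1)}$ unknowns and small polynomial entries. Cramer's rule gives a non-zero solution with small polynomial coefficients. For this solution, $UA_0+VA_1$ is a small non-zero polynomial multiple of $A_i$. ∎

### 6.2 One elimination step

The idea is to count the half-integer roots of the indicial polynomial at a safe point. This count is additive under products, and an operator with count zero cannot annihilate a function with a square-root singularity there. To obtain a quantitative statement, we use the part of each operator that dominates at a well-chosen distance from the point.

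**Proposition 6.3.** *Let $A$ and $D$ be small, let $z\in\{z_1,\dots,z_m\}$ be safe for $D$, and put $X:=X(A,D)$. Let $h=r\,p^{1/2-\mu}$, where $r\neq0$ is a small polynomial and $0\le\mu\le K^{\mathcal O(1)}$ is an integer. Then*
$$\|Xh\|_\infty\gtrsim\|X\|\,\|h\|_\infty.$$

*Proof.* **Step 1: a list of identities.** Let $A_0=A,A_1=D,\dots,A_g$ be the remainder sequence, and put $\Lambda_i:=\operatorname{lclm}(A_i,A_{i+1})$ for $0\le i<g$. For $1\le i<g$, pseudo-division gives small non-zero polynomials $c_i,\tilde c_i$ with $c_iA_{i-1}-\tilde c_iA_{i+1}\in\mathcal RA_i$. We may therefore take
$$X_i:=X(c_iA_{i-1},A_i)=X(\tilde c_iA_{i+1},A_i).$$
By (6.3), and since $A_{g-1}\in\mathcal RA_g$, there are polynomials $q,\tilde q,q_i,\tilde q_i$ such that
$$\begin{aligned}XA_0&=q\Lambda_0,& X_ic_iA_{i-1}&=q_i\Lambda_{i-1},\\ A_{g-1}&=\tilde q\Lambda_{g-1},& X_i\tilde c_iA_{i+1}&=\tilde q_i\Lambda_i.\end{aligned}\tag{6.4}$$
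Let $\mathcal A$ consist of $r$, the $A_i$, and all factors and products of consecutive factors in (6.4). By Lemma 6.2, there is an integer $k=K^{\mathcal O(1)}$ that bounds $|\mathcal A|$, the sizes of the members of $\mathcal A$, and $\deg r+\mu+1$.

**Step 2: a contour.** Put $w:=t-z$ and $\theta:=w\partial$. We have $w^j\partial^i=w^{j-i}\theta^{\underline i}$, where $\theta^{\underline i}:=\theta(\theta-1)\cdots(\theta-i+1)$. So each $B\in\mathcal A$ has a unique expansion
$$B=\sum_{|e|\le k}w^eB_{[e]}(\theta),$$
with polynomials $B_{[e]}$ of degree at most $k$, and $\max_e\|B_{[e]}\|\asymp\|B\|$.

Let $Z$ be the set of roots of all the non-zero $B_{[e]}$, so $|Z|\le3k^3$. By the pigeonhole principle, we can choose an integer $k\le k_0\le K^{\mathcal O(1)}$ and a radius $\sigma\in[1/8,1/4]$ such that every $\zeta\in Z$ satisfies
$$\big||\Re\zeta|-k_0\big|>k,\qquad\big|\operatorname{dist}(\zeta,\tfrac12+\mathbb Z)-\sigma\big|\ge K^{-\mathcal O(1)}.$$
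Let $\mathcal U$ be the union of the open discs of radius $\sigma$ centred at the points of $(\frac12+\mathbb Z)\cap[-k_0,k_0]$. For a non-zero $\chi=B_{[e]}$ and an integer $|b|\le k$, the two conditions and (6.2) give:

(∗) The polynomials $\chi(\cdot+b)$ and $\chi$ have the same number of roots in $\mathcal U$, and $|\chi(\cdot+b)|\gtrsim\|\chi\|$ on the boundary of $\mathcal U$.

**Step 3: a scale.** Let $\varepsilon:=2^{-K^{C_1}}$, where $C_1$ is a sufficiently large constant. Until the last paragraph of the proof, the implicit constants do not depend on $C_1$.

For $\rho>0$, call $\rho^e\|B_{[e]}\|$ the *weight* of the $e$th term of $B$. Two non-zero terms of $B$ have weights within a factor $1/\varepsilon$ of each other only when $\log\rho$ lies in an interval of length at most $2\log(1/\varepsilon)$. There are $K^{\mathcal O(1)}$ such intervals, so we can choose $\rho$ avoiding all of them, with
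$$\varepsilon^{K^{\mathcal O(1)}}\le\rho\le\varepsilon.\tag{6.5}$$
Every $B\in\mathcal A$ now has an index $e_B$ such that each other term has at most $\varepsilon$ times the weight of the $e_B$th. Put $\chi_B:=B_{[e_B]}$. Let $\omega(B)\geq0$ be the number of roots of $\chi_B$ in $\mathcal U$, counted with multiplicity. If $B$ is a polynomial in $t$, then $\chi_B$ is constant and $\omega(B)=0$.

**Step 4: $\omega(X)\le\omega(D)$.** Suppose that $B,E,BE\in\mathcal A$. Then
$$(BE)_{[e]}(\theta)=\sum_{a+b=e}B_{[a]}(\theta+b)E_{[b]}(\theta).$$
Let $\chi(\theta):=\chi_B(\theta+e_E)\chi_E(\theta)$. By (6.1), every summand with $(a,b)\ne(e_B,e_E)$ has weight $\lesssim\varepsilon\rho^{e_B+e_E}\|\chi\|$. Hence $e_{BE}=e_B+e_E$ and $\|\chi_{BE}-\chi\|\lesssim\varepsilon\|\chi\|$. By (∗) and Rouché's theorem,
$$\omega(BE)=\omega(B)+\omega(E).$$

Put $\Delta_i:=\omega(A_i)+\omega(A_{i+1})-\omega(\Lambda_i)$. Applying additivity to (6.4) gives
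$$\Delta_0=\omega(D)-\omega(X),\qquad\Delta_{i-1}=\omega(A_i)-\omega(X_i)=\Delta_i,\qquad\Delta_{g-1}=\omega(A_g)\ge0.$$
Thus $\omega(X)\le\omega(D)$.

**Step 5: $\omega(D)=0$.** Write $D=\sum a_{ij}w^j\partial^i$ and $e:=e_D$. Then $\chi_D=\sum_ia_{i,e+i}\theta^{\underline i}$. Safety gives $|a_{ij}|\lesssim|a_{i0}|$. Moreover, $a_{i0}$ is a coefficient of $D_{[-i]}$ in the basis of falling factorials, so $|a_{i0}|\lesssim\|D_{[-i]}\|$. For $j=e+i\ge1$, we obtain
$$\rho^e|a_{ij}|\lesssim\rho^j\cdot\rho^{-i}\|D_{[-i]}\|\le\varepsilon\,\rho^e\|\chi_D\|.$$
Therefore $e\le0$, and $\chi_D$ differs from $a_{-e,0}\,\theta^{\underline{-e}}$ by a polynomial of norm $\lesssim\varepsilon\|\chi_D\|$. The roots of a falling factorial are integers, so they are at distance at least $1/4$ from $\mathcal U$. By (6.2) and Rouché's theorem, $\omega(D)=0$. Consequently $\omega(X)=0$.

**Step 6: evaluation.** Let $\nu:=e_r+\frac12-\mu$. This is the centre of one of the discs of $\mathcal U$. Since $\omega(X)=0$, (6.2) gives $|\chi_X(\nu)|\gtrsim\|\chi_X\|$.

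The root $z$ of $p$ is simple, and the other roots are at distance at least 1 from it. On the disc $|w-\rho|\le\rho/2$, a branch of $h$ therefore has the form
$$h=\kappa w^\nu(1+\xi(w)),\qquad|\kappa|\asymp\|\chi_r\|,\qquad|\xi|\lesssim\varepsilon,$$
with $\xi$ holomorphic. As $\theta$ is invariant under scaling, Cauchy's estimates give $|(\theta^j\xi)(\rho)|\lesssim\varepsilon$ for $j\le k$. Using the dominance of the $e_X$th term of $X$, we find
$$(Xh)(z+\rho)=\kappa\rho^{\nu+e_X}\big(\chi_X(\nu)+\xi_0\big),\qquad|\xi_0|\lesssim\varepsilon\|\chi_X\|.$$
Every $B\in\mathcal A$ satisfies $\rho^{e_B}\|\chi_B\|\gtrsim\rho^k\|B\|$. Hence
$$|(Xh)(z+\rho)|\gtrsim\rho^{2k+1}\|X\|\|r\|.$$

Now fix $C_1$. By (6.5), $\rho\asymp1$, and so $|p(z+\rho)|\asymp1$. Write $Xh=r_1p^{1/2-\mu-\operatorname{ord}X}$, where $r_1$ is a small polynomial. Then
$$\|Xh\|_\infty\asymp\|r_1\|\gtrsim|r_1(z+\rho)|\gtrsim\|X\|\|r\|\asymp\|X\|\|h\|_\infty.\qquad∎$$

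### 6.3 Eliminating all the summands

*Proof of Theorem 6.1.* Put $P_0:=1$, $P_k:=\operatorname{lclm}(D_1,\dots,D_k)$ and $X_k:=X(P_{k-1},D_k)$, so that $X_kP_{k-1}=q_kP_k$ with $q_k$ a polynomial. By Lemma 6.2, all of these are small, with an absolute exponent. If $P_{k-1}v\ne0$, Proposition 6.3 applies to $h=P_{k-1}v$. Together with (6.1), it gives
$$\|q_k\|\,\|P_kv\|_\infty\gtrsim\|X_k\|\,\|P_{k-1}v\|_\infty,\qquad\|q_k\|\,\|P_k\|\lesssim\|X_k\|\,\|P_{k-1}\|.$$
So the ratio $\|P_kv\|_\infty/\|P_k\|$ is at least 1 for $k=0$ and loses a factor of at most $2^{K^{\mathcal O(1)}}$ at each of the $N\le K$ steps. For $P:=P_N$, we conclude that
$$Pf=0,\qquad Pv=r\,p^{1/2-\mu},\qquad\|r\|\gtrsim\|P\|,$$
where $\mu=\operatorname{ord}P$ and $r$ is a small polynomial.

Let $\psi:=(t(1-t))^{\mu+1}\bar r$, where $\bar r$ has the conjugate coefficients of $r$. Let $P^*$ be the formal adjoint of $P$. Then $P^*\psi=t(1-t)r_2$, where $r_2$ is a small polynomial with $\|r_2\|\lesssim\|P\|\|r\|$. Integration by parts gives
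$$\int_0^1t(1-t)\,r_2\,(v-f)=\int_0^1(t(1-t))^{\mu+1}|r|^2p^{1/2-\mu}\gtrsim\|r\|^2\gtrsim\|r_2\|.$$
In particular $r_2\neq0$. Expanding $r_2$ in monomials finishes the proof. ∎

## 7 Why are $\log\ell$ operations needed?

**Theorem 7.1.** *There is an absolute integer $C_0\geq1$ such that, for every integer $T\ge1$, some plane curve of degree at most $C_0T$ with nowhere vanishing speed has the following property: every tree of depth at most $T$ has error greater than $2^{-2^{C_0T}}$.*

### 7.1 From trees to integrals

**Definition 7.2.** A function $f$ on $[0,\infty)$ is *$s$-basic* if
$$f(t)=\int_{(0,\infty)^{k-1}}x^b\,\mathrm e^{-F(x)}\,\mathrm dx_1\cdots\mathrm dx_{k-1},\qquad x_k=t,$$
where:

- $1\le k\le s$ and $b\in\{0,\dots,s\}^k$;
- $F$ is a real linear combination of a set $\mathcal M$ of at most $s$ monomials of degree at most 4;
- for some $\eta>0$, we have $F\ge\eta(x_1+\dots+x_k)$ on the positive orthant.

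The *type* of $f$ is $\tau=(k,b,\mathcal M)$. Its *parameter* is the coefficient vector $c\in\mathbb R^{\mathcal M}$ of $F$.

Basic functions are smooth on $I$, and there are $2^{\mathcal O(s^2)}$ types.

**Lemma 7.3.** *For every $T\geq1$ there is $s=\mathcal O(T)$ with the following property. Let $\tilde{\mathfrak t}$ be the output of a tree of depth at most $T$. Let $\Phi$ be a finite set of bounded continuous functions vanishing on $(-\infty,0]$, and let $\varepsilon>0$. Then some linear combination $f$ of at most $2^s$ functions that are $s$-basic satisfies*
$$\Big|\mathbb E\phi(\tilde{\mathfrak t})-\int_0^\infty\phi f\Big|<\varepsilon\quad\text{for all }\phi\in\Phi.$$

*Proof.* We first rewrite the computation with positive variables. Replace each uniform draw by $x/(x+x')$, where $x$ and $x'$ are independent standard exponential variables. Record each value by its sign and, if it is non-zero, its absolute value. The signs of the operands determine the sign of the result, except for a difference $x_j-x_l$ of positive variables. At each such difference, branch on the three possible signs. The original tests are then decided by the path.

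Discard the paths with an undefined operation or a non-positive output. On each remaining path, copy the output to a last variable. Expand each equality condition as
$$\mathbf 1_{x_j=x_l}=1-\mathbf 1_{x_j-x_l>0}-\mathbf 1_{x_l-x_j>0},$$
recording the positive difference, where there is one, as an unused variable.

Thus $\mathbb E\phi(\tilde{\mathfrak t})$ is a signed sum of at most $9^T$ expectations of $\phi(x_k)$, each over a *chain* $x_1,\dots,x_k$ with $k\le4T+1$. In a chain, $x_i$ is either a new exponential variable or the positive root of a polynomial $q_i$ of one of the forms
$$x_i-a,\qquad x_i-x_j,\qquad x_i-x_j\pm x_l,\qquad x_i-x_jx_l,\qquad x_lx_i-x_j,\qquad x_i^2-x_j,$$
where $j,l<i$ and $a$ is a constant. If there is no positive root, the chain is killed and contributes zero.

Next we smooth each step of the second kind. Replace it by the kernel
$$\frac1{\sqrt\pi\,\eta_i^2}\,\frac{\partial q_i}{\partial x_i}\,\exp\Big(-\frac{(q_i+\eta_i)^2}{\eta_i^4}-\eta_ix_i\Big)\,\mathrm dx_i\qquad(x_i>0),$$
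where $\eta_i>0$. For fixed positive $x_1,\dots,x_{i-1}$, the function $q_i$ increases from $q_i^0:=q_i|_{x_i=0}$ to $\infty$. In the variable $y=(q_i+\eta_i)/\eta_i^2$, the kernel is
$$\pi^{-1/2}\mathrm e^{-y^2}\mathrm e^{-\eta_ix_i}\,\mathrm dy\quad\text{on}\quad y>(q_i^0+\eta_i)/\eta_i^2.$$
So its mass is at most 1. As $\eta_i\to0$, it converges weakly to the Dirac mass at the positive root if $q_i^0<0$, and its mass tends to zero if $q_i^0\ge0$.

Integration against a smoothed kernel, or against the exponential law, maps bounded continuous functions on the open orthant to bounded continuous functions. Let the $\eta_i$ tend to zero one at a time, in increasing order of $i$. At each stage, the later kernels and $\phi$ combine into a bounded continuous function of $x_1,\dots,x_i$. By dominated convergence, the iterated limit is the expectation over the original chain. Hence suitable positive $\eta_i$ approximate these expectations as closely as we wish for all $\phi\in\Phi$.

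The product of all the kernels of a chain is a constant times $x^b\mathrm e^{-F}$. Here $F$ has degree at most 4, has $\mathcal O(T)$ monomials, and is a sum of squares plus a linear form with positive coefficients. Its marginal in $x_k$ is therefore $\mathcal O(T)$-basic. ∎

### 7.2 From integrals to differential equations

Put $R:=(s+1)4^s$.

**Lemma 7.4.** *For each type $\tau$, there is a non-zero $D_\tau\in\mathbb Z[c][t]\langle\partial\rangle$, of size at most $R$ and of degree $2^{\mathcal O(s^2)}$ in $c$, such that $D_\tau(c)f=0$ for every $s$-basic $f$ of type $\tau$ and parameter $c$.*

*Proof.* Let $W:=x^b\mathrm e^{-F}$. For $i<k$, let $\vartheta_i$ be the map $G\mapsto\partial(x_iG)/\partial x_i$. For $\alpha\in\mathbb N^{k-1}$ and $|\alpha|+a+j\le R$, the expression
$$\vartheta^\alpha t^a(t\partial)^jW$$
is $W$ times an integer polynomial of degree at most $4R$ in $x$ and at most $R$ in $c$. The number of these expressions is
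$$\binom{R+k+1}{k+1}>4^k\binom{R+k}k\ge\binom{4R+k}k,$$
so they are linearly dependent over $\mathbb Q(c)$. Cramer's rule gives a relation $\sum_\alpha\vartheta^\alpha E_\alpha W=0$, where the $E_\alpha\in\mathbb Z[c][t]\langle\partial\rangle$ are not all zero. They have size at most $R$, and degree at most $R\binom{4R+k}k=2^{\mathcal O(s^2)}$ in $c$.

Choose $\beta$ with $E_\beta\ne0$ and $|\beta|$ minimal. Multiply the relation by $\prod_{i<k}(\ln x_i)^{\beta_i}$ and integrate by parts in $x_1,\dots,x_{k-1}$. There are no boundary terms, because of the factor $x_i$ in $\vartheta_i$ and the exponential decay of $W$. The adjoint of $\vartheta_i$ is $-\partial/\partial(\ln x_i)$, so a term vanishes unless $\alpha\le\beta$ componentwise. By minimality, only $\alpha=\beta$ remains, and we get $\pm\beta!\,E_\beta(c)f=0$. Take $D_\tau:=E_\beta$. ∎

### 7.3 A hard curve

**Lemma 7.5.** *There are $M=2^{\mathcal O(s^3)}$ and distinct $z_1,\dots,z_{s+1}\in\mathrm i+\{1,\dots,M\}$ with the following property. For every type $\tau$ and every real $c$, writing $D_\tau(c)=\sum a_i\partial^i$, at least one of these points $z$ satisfies*
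$$|a_i(z)|\ge(2M+6)^{-R}\|a_i\|\quad\text{for all }i.\tag{7.1}$$

*Proof.* Let $B_{\tau,c}$ be the set of points of $\mathrm i+\{1,\dots,M\}$ at which (7.1) fails. By (6.2), each of them is at distance less than $1/2$ from a root of a non-zero $a_i$. Hence $|B_{\tau,c}|\le R(R+1)$.

After squaring (7.1), we see that for fixed $\tau$ the set $B_{\tau,c}$ is determined by the signs of $M(R+1)$ real polynomials in $c$. They have degree $2^{\mathcal O(s^2)}$ and at most $s$ variables. By Theorem 5.1, there are at most $2^{\mathcal O(s^3)}M^s$ different sets $B_{\tau,c}$ over all types. Together they contain at most
$$2^{\mathcal O(s^3)}M^s(R^2+R)^{s+1}=2^{\mathcal O(s^3)}M^s$$
subsets with $s+1$ elements. For a suitable $M=2^{\mathcal O(s^3)}$, this is less than $\binom M{s+1}$. So some set of $s+1$ points lies in no $B_{\tau,c}$. ∎

*Proof of Theorem 7.1.* Take $s$ from Lemma 7.3 and $z_1,\dots,z_{s+1}$ from Lemma 7.5. Define $\gamma=(\gamma_1,\gamma_2)$ by
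$$\gamma_1(t)+\mathrm i\gamma_2(t):=\int_0^t\prod_{j=1}^{s+1}(u-z_j)\,\mathrm du.$$
This curve has degree $s+2=\mathcal O(T)$, and its speed is the function $v\ge1$ of §6. Let $K:=\lceil R\log(2M+6)\rceil=2^{\mathcal O(T)}$. Then $s+1\le2^s\le R\le K$ and $|z_j|\le2^K$, and (7.1) implies safety. Moreover, $L\le2^{2K^2}$.

Let a tree of depth at most $T$ have error $\delta$, and let $\varepsilon>0$. For $1\le j\le K^C$, let $\phi_j(t):=t^j(1-t)$ on $I$ and $\phi_j:=0$ elsewhere. Since $0\le\phi_j\le1$, Lemma 7.3 gives a linear combination $f$ of at most $K$ basic functions with
$$\Big|\int_0^1\phi_j\,(v-Lf)\Big|<L(\delta+\varepsilon)\qquad(1\le j\le K^C).\tag{7.2}$$

Increasing the coefficients of $F$ preserves the conditions of Definition 7.2. By dominated convergence, a sufficiently small increase also preserves (7.2). The zero set of $c\mapsto D_\tau(c)$ has empty interior, so we may assume that $D_\tau(c)\ne0$ for every summand of $f$.

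By Lemmas 7.4 and 7.5, Theorem 6.1 now applies to $Lf$. It gives $L(\delta+\varepsilon)>2^{-K^C}$. Since $\varepsilon$ is arbitrary,
$$\delta\ge2^{-K^C-2K^2}\geq2^{-2^{\mathcal O(T)}}.\qquad∎$$

### 7.4 Proofs of the main lower bounds

*Proof of Theorem 1.1(b).* Let $T:=\lfloor\min\{d,\log\ell\}/C_0\rfloor$. If $T\ge1$, the curve of Theorem 7.1 has degree at most $d$, and error $2^{-\ell}$ requires depth greater than $T$. If $T=0$, depth greater than $T$ is needed for every curve. So some plane curve of degree at most $d$, with nowhere vanishing speed, requires cost $\Omega(\min\{d,\log\ell\})$. By Theorem 5.2, some such curve requires cost $\Omega(\log d)$. Finally,
$$\max\big\{\log d,\ \min\{d,\log\ell\}\big\}\ge\tfrac12\min\{d,\log(d\ell)\}.\qquad∎$$

*Proof of Corollary 1.2.* For the upper bound, take $\tilde L=L$ in Proposition 4.5. For the lower bound, take $\ell=2^d$ in Theorem 1.1(b). ∎

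## 8 Conclusions

The worst-case on-line cost of sampling a polynomial curve by arc-length has three regimes. It is of order $\log d$ for $\ell\le d$, of order $\log\ell$ for $d\le\ell\le2^d$, and of order $d$ from there on, including exact sampling when the length is known.

Three questions remain. The off-line bound in Theorem 1.1(a) is probably not optimal. The lower bound does not cover machines with a floor function or transcendental operations. Finally, our analysis counts exact real operations, and the behaviour of TableSampler in finite precision is still to be studied.

## References

[1] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[2] L. Blum, F. Cucker, M. Shub, S. Smale. *Complexity and Real Computation*. Springer, 1998.

[3] A. Bostan, F. Chyzak, Z. Li, B. Salvy. Fast computation of common left multiples of linear ordinary differential operators. *ISSAC 2012*. arXiv:1205.0879.

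[4] P. Breiding, O. Marigliano. Random points on an algebraic manifold. arXiv:1810.06271.

[5] N. Bruin, L. Disney-Hogg, W. E. Gao. Rigorous numerical integration of algebraic functions. arXiv:2208.12377.

[6] A. Chalkis, C. Katsamaki, J. Tonelli-Cueto. On the error of random sampling: uniformly distributed random points on parametric curves. *ISSAC 2022*. arXiv:2203.02832.

[7] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[8] L. Devroye. The acceptance-complement method revisited. arXiv:2607.21275, 2026.

[9] P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18 (1995), 131–148.

[10] D. Greaves. Extended one-liners for the Beta, Gamma, and Dirichlet distributions with shape parameters below one. arXiv:2604.11199, 2026.

[11] R. A. Kronmal, A. V. Peterson. A variant of the acceptance-rejection method for computer generation of random variables. *J. Amer. Statist. Assoc.* 76 (1981), 446–451.

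[12] P. Lairez, M. Mezzarobba, M. Safey El Din. Computing the volume of compact semi-algebraic sets. *ISSAC 2019*.

[13] L. Lipshitz. The diagonal of a D-finite power series is D-finite. *J. Algebra* 113 (1988), 373–378.

[14] S. Olver, A. Townsend. Fast inverse transform sampling in one and two dimensions. arXiv:1307.1223.

[15] O. Ore. Theory of non-commutative polynomials. *Ann. of Math.* 34 (1933), 480–508.

[16] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316 (1993), 573–577.

[17] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133 (1968), 167–178.

[18] K. Wegschaider. *Computer Generated Proofs of Binomial Multi-Sum Identities*. Diploma thesis, RISC, Linz, 1997.

[19] D. Zeilberger. A holonomic systems approach to special functions identities. *J. Comput. Appl. Math.* 32 (1990), 321–368.
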